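# The Halpern-type Proximal Point Algorithm in uniformly convex Banach spaces: rates of metastability from smoothness in one direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aoyama and Toyoda proved the strong convergence of a Halpern-type proximal point algorithm in uniformly convex Banach spaces with a uniformly Gâteaux differentiable norm. Kohlenbach's quantitative version of their theorem needs uniform smoothness. We study the algorithm in an arbitrary uniformly convex Banach space, for an accretive operator which satisfies a range condition and has a zero $p$, with weights tending to $0$ with divergent sum and step sizes bounded away from $0$. Let $\kappa(u-p)$ measure the failure of uniform Gâteaux differentiability in the single direction from $p$ to the anchor $u$. We show that the iterates are asymptotically within distance $\kappa(u-p)$ of one zero, and that no smaller multiple of $\kappa(u-p)$ works in all such spaces. The metastable form of this statement holds with an explicit bound which is independent of the operator and primitive recursive in the moduli. For $\kappa(u-p)=0$ we obtain a rate of metastability, which covers all the spaces considered by Aoyama and Toyoda. For $\kappa(u-p)>0$, no rate of metastability is valid for all $m$-accretive operators vanishing at $p$.

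**Keywords:** Accretive operators, proximal point algorithm, uniformly convex Banach spaces, uniformly Gâteaux differentiable norms, metastability, proof mining.

**Mathematics Subject Classification (2020):** 47H06, 47J25, 46B20, 03F10

## 1 Introduction

Let $A\subseteq X\times X$ be an accretive operator in a real Banach space $X$, with resolvents $J_\mu:=(I+\mu A)^{-1}$. The Proximal Point Algorithm ([15, 20]) searches for a zero of $A$ by iterating resolvents. As it need not converge in norm even in Hilbert space ([7]), one often combines it with Halpern's anchoring ([8], see e.g. [9]). This gives the algorithm (HPPA)

$$(*)\quad x_{n+1}:=\alpha_nu+(1-\alpha_n)J_{\lambda_n}x_n .$$

We call the parameters $(\alpha_n)\subset[0,1]$ and $(\lambda_n)\subset(0,\infty)$ *admissible* if

$$\lim_{n\to\infty}\alpha_n=0,\qquad \sum_{n=0}^\infty\alpha_n=\infty,\qquad \inf_n\lambda_n>0 .$$

Assume throughout this introduction that the parameters are admissible, and that $A$ has a zero and satisfies the range condition of Section 2. Aoyama and Toyoda [1] proved (for $\alpha_n>0$) that $(x_n)$ converges strongly if $X$ is uniformly convex with a uniformly Gâteaux differentiable norm. Their proof rests on Reich's convergence theorem for resolvents ([19], see also [24]).

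Computable rates of convergence do not exist in general ([17]). The appropriate quantitative information is a *rate of metastability* ([25]), i.e. a functional $\Phi$ with

$$\forall\varepsilon>0\ \forall g\in\mathbb N^{\mathbb N}\ \exists N\le\Phi(\varepsilon,g)\ \forall i,j\in[N,N+g(N)]\ \ (\|x_i-x_j\|\le\varepsilon).$$

Such rates for (HPPA) are known in Hilbert spaces ([14, 18], under other conditions on the parameters) and in CAT(0) spaces ([22]). In Banach spaces, Kohlenbach [10] converted any rate for Reich's theorem into one for $(*)$. A rate for Reich's theorem, definable in the fragment $T_1$ of Gödel's system $T$, is due to Kohlenbach and Sipoş ([11], see also [23]). These Banach space results all assume that $X$ is uniformly smooth as well as uniformly convex.

There is a real obstacle to removing uniform smoothness. A uniformly Gâteaux differentiable norm has a separate modulus for each direction. The known proofs use the direction $u-q$, where $q$ is the limit or an asymptotic center, and this point is only produced in the course of the proof. So it is not clear whether the theorem of [1] has any rate which is uniform in the operator.

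In this paper we show that the direction $u-p$, for an arbitrary zero $p$, can be used instead, and that nothing else about the smoothness of $X$ matters. Put

$$\kappa(v):=\lim_{t\to0^+}\ \sup_{\|x\|=1}\frac{\|x+tv\|+\|x-tv\|-2}{t}.$$

For every uniformly convex $X$ we prove the following.

1. There is a zero $q$ with $\limsup_n\|x_n-q\|\le\kappa(u-p)$ for all zeros $p$ (Corollary 14). The metastable form of this estimate holds with an explicit bound (Theorem 11).
2. If $\kappa(u-p)=0$, then $(x_n)$ has a rate of metastability depending only on a modulus of convexity, a modulus of differentiability in the direction $u-p$, a bound on $\|u-p\|$ and $\|x_0-p\|$, and moduli for the parameters (Corollary 13). The rate is primitive recursive in these data and $g$.
3. If $\kappa(u-p)>0$, then for no choice of admissible parameters is there a rate common to all $m$-accretive operators vanishing at $p$ (Theorem 16).

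Thus, among uniformly convex spaces, the smoothness hypothesis of [1] is exactly the condition under which rates uniform in the operator exist (Corollary 17). We also show that the constant $1$ in front of $\kappa(u-p)$ in the first statement is optimal (Theorem 18). The first statement gives strong convergence in some spaces which are not smooth at all.

Our proof does not use Reich's theorem. It keeps the idea of [19, 24, 16] of moving a center of the sequence towards the anchor. From [11] it takes the use of uniform convexity to show that approximate centers are approximate zeros. The new ingredient is Lemma 8: to evaluate a step from a center $c$ towards $u$, we compare the iteration with the point obtained by an equal step from $c$ towards $p$. The two points differ by a multiple of $u-p$. We combine this with an averaging in time, reminiscent of the doubling of variables in [12], and with an energy increment argument (cf. [2, 25]) in the form of a bisection.

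## 2 Preliminaries

**Definition 1.** *A function $\eta:(0,2]\to(0,1]$ is a modulus of uniform convexity for $X$ if $\|\frac12(x+y)\|\le1-\eta(\varepsilon)$ whenever $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\varepsilon$.*

Until the end of Section 4, $X$ is a real Banach space with such a modulus $\eta$. We put

$$\psi(\varepsilon):=\big(\varepsilon\,\eta(\varepsilon)/8\big)^2 .$$

The next lemma is well known; see [11, Proposition 2.4] for a version with a different modulus.

**Lemma 2.** *If $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\varepsilon>0$, then $\|\frac12(x+y)\|^2\le\frac12\|x\|^2+\frac12\|y\|^2-\psi(\varepsilon)$.*

**Proof:** Let $a:=\|x\|\ge a':=\|y\|$, so that $a\ge\varepsilon/2$. If $a-a'\ge\varepsilon\eta(\varepsilon)/4$, use $\left(\frac{a+a'}2\right)^2=\frac{a^2+a'^2}2-\frac{(a-a')^2}4$. Otherwise $a^2-\frac{a^2+a'^2}2\le a(a-a')\le a^2\eta(\varepsilon)/2$, and Definition 1 for $x/a,y/a$ gives

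$$\|\tfrac12(x+y)\|^2\le a^2-a^2\eta(\varepsilon)\le\tfrac{a^2+a'^2}2-\tfrac{\varepsilon^2\eta(\varepsilon)}8 .\qquad\square$$

**Definition 3.** *For $v\in X$ and $t>0$ let*

$$\kappa_t(v):=\sup_{\|x\|=1}\frac{\|x+tv\|+\|x-tv\|-2}{t},\qquad \kappa(v):=\inf_{t>0}\kappa_t(v).$$

*A modulus of differentiability in the direction $v$ is a function $\tau:(0,\infty)\to(0,1]$ with $\kappa_{\tau(\varepsilon)}(v)\le\varepsilon$ for all $\varepsilon>0$.*

By convexity, $\kappa_t(v)$ is nonnegative and nondecreasing in $t$. Moreover, $|\kappa_t(v)-\kappa_t(w)|\le2\|v-w\|$, and $b\,\kappa_t(v/b)=\kappa_{t/b}(v)$ for $b>0$. We have $\kappa(v)=0$ if and only if $\lim_{t\to0}(\|x+tv\|-1)/t$ exists uniformly for $\|x\|=1$. The norm is *uniformly Gâteaux differentiable* if this holds for every $v$. Uniform smoothness means that one modulus $\tau$ serves all $v$ in the unit ball.

In an $\ell^2$-sum, $\kappa$ vanishes on every uniformly smooth summand, even if the other summands are not smooth. An $\ell^2$-sum of smooth planes with a common modulus of convexity, but without a common modulus of smoothness, is uniformly convex ([5]) and has a uniformly Gâteaux differentiable norm, but is not uniformly smooth.

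An operator $A\subseteq X\times X$ is *accretive* if $\|x-y\|\le\|x-y+\mu(x'-y')\|$ for all $(x,x'),(y,y')\in A$ and $\mu>0$. Then $J_\mu:R(I+\mu A)\to D(A)$ is single-valued and nonexpansive, and its fixed point set is $\operatorname{zer}A:=A^{-1}0$. Following [1], we assume $\operatorname{zer}A\ne\emptyset$ and the *range condition*

$$\overline{D(A)}\subseteq C\subseteq R(I+\mu A)\quad\text{for all }\mu>0,$$

where $C$ is closed and convex. If this holds with $C=X$, then $A$ is *$m$-accretive*. An example is $A=I-T$ with $T:X\to X$ nonexpansive.

We need the following standard facts. The last one expresses that resolvents are strongly nonexpansive ([4]).

**Lemma 4.** *Let $x\in C$, $p\in\operatorname{zer}A$ and $\mu,\nu>0$.*

1. $J_\mu x=J_\nu\big(\frac\nu\mu x+(1-\frac\nu\mu)J_\mu x\big)$.
2. $\|J_\nu J_\mu x-J_\mu x\|\le\frac\nu\mu\|x-J_\mu x\|$.
3. *If $\|x-p\|\le1$ and $\|x-J_\mu x\|\ge\varepsilon>0$, then $\|J_\mu x-p\|^2\le\|x-p\|^2-2\psi(\varepsilon)$.*

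**Proof:** The first claim holds because $(x-J_\mu x)/\mu\in AJ_\mu x$. The second follows from it as $J_\nu$ is nonexpansive. With $\nu=\mu/2$ we get $\|J_\mu x-p\|\le\|\frac12(x+J_\mu x)-p\|$, and Lemma 2 yields the third. $\square$

For comparison we state the result of Aoyama and Toyoda. It is not used below.

**Theorem 5** ([1], Theorem 3.1)**.** *Suppose in addition that the norm of $X$ is uniformly Gâteaux differentiable. Let $u,x_0\in C$, and let the parameters be admissible with $\alpha_n>0$. Then $(x_n)$ converges strongly to $Qu$, where $Q:C\to\operatorname{zer}A$ is the sunny nonexpansive retraction.*

From now on, $(x_n)$ is given by $(*)$ with $u,x_0\in C$ and admissible parameters, and $y_n:=J_{\lambda_n}x_n$. We fix $p\in\operatorname{zer}A$ and $b>0$ with $b\ge2\max\{\|u-p\|,\|x_0-p\|\}$. The parameters are described by a number $\lambda>0$ and functions $\Lambda:\mathbb N\to(0,\infty)$, $\zeta:(0,\infty)\to\mathbb N$, $S:\mathbb N\to\mathbb N$ such that

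$$\lambda\le\lambda_n,\qquad\sum_{i=0}^n\lambda_i\le\Lambda(n),\qquad\alpha_n\le\varepsilon\ \text{ for }n\ge\zeta(\varepsilon),\qquad\sum_{i=n}^{S(n)-1}\alpha_i\ge\frac12 .$$

## 3 Quantitative lemmas

In this section we assume that $p=0$ and $b=1$. The convex set $K:=\{x\in C:\|x\|\le\frac12\}$ is invariant under all resolvents and contains $0$, $u$ and all $x_n,y_n$. Since $\operatorname{diam}K\le1$,

$$(1)\quad\big|\,\|x-c\|^2-\|x-c'\|^2\big|\le2\|c-c'\|\qquad(x,c,c'\in K).$$

In particular,

$$(2)\quad\|y_n-z\|^2\le\|x_n-z\|^2+2\|J_{\lambda_n}z-z\|\qquad(z\in K).$$

**Lemma 6.** *For $\omega\in(0,1]$ put $\chi(\omega):=\zeta\big(\frac\omega{4k}\big)+k$, where $k:=\lceil1/\psi(\omega/2)\rceil$. Then*

$$\forall n\ge\chi(\omega)\ \forall\mu>0\ \ \big(\|J_\mu y_n-y_n\|\le\mu\omega/\lambda\big).$$

**Proof:** Let $\rho_n:=\frac\lambda{\lambda_n}\|x_n-y_n\|$. By Lemma 4.2 we have $\|J_\mu y_n-y_n\|\le\mu\rho_n/\lambda$, so it suffices to show $\rho_n\le\omega$. Since $\|x_{n+1}-y_n\|\le\alpha_n$,

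$$\|x_{n+1}-y_{n+1}\|\le2\alpha_n+\|J_{\lambda_{n+1}}y_n-y_n\|,\quad\text{and hence}\quad\rho_{n+1}\le\rho_n+2\alpha_n .$$

Suppose that $n\ge\chi(\omega)$ and $\rho_n>\omega$. For $i\in[n-k,n]$ we have $\alpha_i\le\omega/4k\le\psi(\omega/2)$, and so $\|x_i-y_i\|\ge\rho_i>\omega/2$. Lemma 4.3 gives

$$\|x_{i+1}\|^2\le\|y_i\|^2+\alpha_i\le\|x_i\|^2-\psi(\omega/2).$$

Summing over these $i$ yields $\|x_{n-k}\|^2>1$, a contradiction. $\square$

The next lemma is a special case of the fact that nonexpansive maps are almost affine between approximate fixed points (cf. [3]).

**Lemma 7.** *Let $c\in K$, $\theta\in[0,1]$, $\gamma\in(0,1]$, $\nu>0$ and $a:=(1-\theta)c$. If $\|J_\nu c-c\|\le\psi(\gamma)$, then $\|J_\nu a-a\|<\gamma$.*

**Proof:** Suppose not, and let $w:=\frac12(a+J_\nu a)$. As $\|J_\nu a\|\le\|a\|$, Lemma 2 gives $\|w\|^2\le\|a\|^2-\psi(\gamma)$. Since $\|a\|+\|w\|\le1$, it follows that $\|w\|\le\|a\|-\psi(\gamma)$. Also $\|c-w\|\le\|c-a\|+\frac12\|c-J_\nu c\|$. Adding these and using $\|a\|+\|c-a\|=\|c\|$, we get $\|c\|\le\|c\|-\frac12\psi(\gamma)$, which is absurd. $\square$

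For the rest of this section fix $t\in(0,1]$ and $h\in(0,\frac18]$, and put

$$r:=\kappa_t(u)\in[0,1],\qquad\theta:=\frac{th^3}{50},\qquad n_0:=\zeta(\theta^2),\qquad x^+:=(1-\theta)x+\theta u .$$

The following lemma is the only place where smoothness enters.

**Lemma 8.** *For all $y,c\in K$,*

$$\|y^+-(1-\theta)c\|^2-\|y-(1-\theta)c\|^2\le(1-\theta)\|y-c\|^2-\|y-c^+\|^2+\theta r^2+6\theta\sqrt{\theta/t}.$$

**Proof:** Let $a:=\sqrt{\theta t}\in[\theta,1]$. We first show that for $\|w\|\le1$

$$(3)\quad\|w+au\|^2+\|w-au\|^2-2\|w\|^2\le2ar\|w\|+3a^2/t .$$

With $d_\pm:=\|w\pm au\|-\|w\|$, the left-hand side equals $2\|w\|(d_++d_-)+d_+^2+d_-^2$, and $|d_\pm|\le a/2$. If $\|w\|\ge a/t$, then $d_++d_-\le a\,\kappa_{a/\|w\|}(u)\le ar$. Otherwise $\|w\|(d_++d_-)\le a^2/t$. In both cases (3) follows.

Now let $w:=(1-\theta)(y-c)$ and $w':=y-(1-\theta)c$. Then

$$w+\theta u=y^+-(1-\theta)c,\qquad w'-\theta u=y-c^+,\qquad\|w-w'\|=\theta\|y\|\le\theta/2 .$$

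The function $x\mapsto\|x-au\|^2-\|x\|^2$ is $5$-Lipschitz on the unit ball. So convexity of $\|\cdot\|^2$ and (3) give

$$\begin{aligned}
&\|w+\theta u\|^2-\|w\|^2+\|w'-\theta u\|^2-\|w'\|^2\\
&\quad\le\tfrac\theta a\big(\|w+au\|^2-\|w\|^2+\|w'-au\|^2-\|w'\|^2\big)\\
&\quad\le\tfrac\theta a\big(2ar\|w\|+3a^2/t+5\theta/2\big)\le2\theta r\|w\|+6\theta\sqrt{\theta/t}.
\end{aligned}$$

Finally, $\|w\|^2+2\theta r\|w\|\le\big((1-\theta)\|y-c\|+\theta r\big)^2\le(1-\theta)\|y-c\|^2+\theta r^2$. $\square$

We measure time by $\sigma_n:=\sum_{i<n}\alpha_i$. For $c\in K$ define $f_c:[0,\infty)\to[0,1]$ and its local average $M_c$ by

$$f_c(s):=\|y_n-c\|^2\ \text{ for }s\in[\sigma_n,\sigma_{n+1}),\qquad M_c(s):=\frac1{h^2}\int_0^h\!\!\int_0^hf_c(s+a+a')\,da'\,da .$$

Then $M_c$ is differentiable, with

$$M_c'(s)=\frac1{h^2}\int_0^h\big(f_c(s+a+h)-f_c(s+a)\big)\,da ,$$

and $M_c'$ is $2/h^2$-Lipschitz. Hence

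$$(4)\quad M_c(s)-\theta M_c'(s)\le M_c(s-\theta)+\theta^2/h^2\qquad(s\ge\theta).$$

For $m\in\mathbb N$, call $z\in K$ an *almost zero up to $m$* if $\sum_{n\le m}\|J_{\lambda_n}z-z\|\le\theta^2$.

The next lemma says that, up to a shift in time, a step towards the anchor improves a center.

**Lemma 9.** *Let $c\in K$, and let $z$ be an almost zero up to $m$ with $\|z-(1-\theta)c\|\le2\theta^2$. If $s\ge\sigma_{n_0}+\theta$ and $s+2h<\sigma_m$, then*

$$M_{c^+}(s)\le(1-\theta)M_c(s-\theta)+\theta(r^2+h).$$

**Proof:** Put $D:=(1-\theta)f_c-f_{c^+}+\theta(r^2+h/2)$, so that $|D|\le2$. Let $n\ge n_0$. Then $\alpha_n\le\theta^2$, and $x_{n+1}=(1-\frac{\alpha_n}\theta)y_n+\frac{\alpha_n}\theta y_n^+$ is a convex combination. Therefore

$$\theta\big(\|x_{n+1}-z\|^2-\|y_n-z\|^2\big)\le\alpha_n\big(\|y_n^+-z\|^2-\|y_n-z\|^2\big).$$

By (1), replacing $z$ by $(1-\theta)c$ changes the last bracket by at most $8\theta^2$. Since $6\sqrt{\theta/t}+8\theta\le h/2$, Lemma 8 and (2) give

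$$\theta\big(\|y_{n+1}-z\|^2-\|y_n-z\|^2\big)\le\int_{\sigma_n}^{\sigma_{n+1}}D+2\theta\|J_{\lambda_{n+1}}z-z\| .$$

Let $\sigma_{n_0}\le s'\le s''<\sigma_m$, say $s'\in[\sigma_i,\sigma_{i+1})$ and $s''\in[\sigma_j,\sigma_{j+1})$. Then $n_0\le i\le j<m$, and both $s'-\sigma_i$ and $s''-\sigma_j$ are at most $\theta^2$. Summing over $i\le n<j$, we obtain

$$\theta\big(f_z(s'')-f_z(s')\big)\le\int_{s'}^{s''}D+4\theta^2+2\theta^3 .$$

We have $\|z-c\|\le2\theta^2+\theta/2\le\theta$, and so $|f_z-(1-\theta)f_c|\le3\theta$ by (1). Thus

$$\theta(1-\theta)\big(f_c(s'')-f_c(s')\big)\le\int_{s'}^{s''}D+11\theta^2 .$$

Take $s'=s+a$ and $s''=s+a+h$, integrate over $a\in[0,h]$, and divide by $h^2$. This gives

$$\theta(1-\theta)M_c'(s)\le(1-\theta)M_c(s)-M_{c^+}(s)+\theta(r^2+h/2)+11\theta^2/h .$$

The claim follows from (4) and $12\theta/h^2\le h/2$. $\square$

**Lemma 10.** *Let $z$ be an almost zero up to $m$. If $n\le m$ and $\sigma_n-2h\ge\sigma_{n_0}$, then*

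$$\|x_n-z\|^2\le M_z(\sigma_n-2h)+3h .$$

**Proof:** $M_z(\sigma_n-2h)$ is a weighted mean of $f_z$ over $(\sigma_n-2h,\sigma_n)$. So there is an $i$ with $n_0\le i<n$, $\sigma_n-\sigma_i\le2h+\theta^2$ and $\|y_i-z\|^2\le M_z(\sigma_n-2h)$. Applying $\|x_{j+1}-z\|^2\le\|y_j-z\|^2+\alpha_j$ and (2) alternately, we get

$$\|x_n-z\|^2\le\|y_i-z\|^2+(\sigma_n-\sigma_i)+2\theta^2\le M_z(\sigma_n-2h)+3h .\qquad\square$$

## 4 Proof of the main result

We return to general $p$ and $b$. For $\varepsilon\in(0,b]$, $t\in(0,1]$ and $g:\mathbb N\to\mathbb N$ define

$$h:=\frac{\varepsilon^2}{8b^2},\qquad\theta:=\frac{th^3}{50},\qquad\delta:=\frac{\psi(\theta^2)}3,\qquad d^*:=\left\lfloor\frac1\delta\right\rfloor+1 .$$

With $\chi$ from Lemma 6, let

$$G(n):=\max\left\{n+g(n),\ S(n),\ \chi\!\left(\frac{\lambda\delta^2}{\Lambda(n)}\right)\right\},\qquad\Theta(\varepsilon,t,g):=G^{(3\cdot2^{d^*})}\big(\zeta(\theta^2)\big),$$

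where $G^{(k)}$ denotes the $k$-th iterate of $G$.

**Theorem 11.** *Let $X$ be uniformly convex with modulus $\eta$. Let $A$ be accretive, satisfy the range condition and have a zero $p$. Let $(x_n)$ and $b,\lambda,\Lambda,\zeta,S$ be as in Section 2. Then for all $\varepsilon\in(0,b]$, $t\in(0,1]$ and $g:\mathbb N\to\mathbb N$*

$$\exists N\le\Theta(\varepsilon,t,g)\ \exists z\in C\ \forall n\in[N,N+g(N)]\ \ \big(\|x_n-z\|\le\kappa_{t/b}(u-p)+\varepsilon\big).$$

**Remark 12.**

1. *Apart from $\varepsilon,t,g$, the bound depends only on $\eta,b,\lambda,\Lambda,\zeta,S$. It is primitive recursive in these data when they are given by rational numbers and rational-valued functions. Unlike the bound in [10], it involves neither a rate for Reich's theorem nor positive lower bounds for the $\alpha_n$.*
2. *If $\eta$ is of power type, then $d^*$ is polynomially bounded in $b/\varepsilon$ and $1/t$. We do not claim that the exponential number of iterations of $G$ is necessary.*

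**Proof:** Passing to the operator $x\mapsto b^{-1}A(bx+p)$ and the sequence $(x_n-p)/b$, we may assume that $p=0$ and $b=1$. We use the notation of Section 3. Put $n_j:=G^{(j)}(n_0)$ and $s_j:=\sigma_{n_j}$. Then $n_{j+1}>n_j$ and $s_{j+1}\ge s_j+\frac12$. For $i\le j$ define

$$R(i,j):=\inf_{c\in K}\ \sup_{s\in[s_i,s_j]}M_c(s)\ \in[0,1].$$

Let $L_d:=3(2^d-1)$, so that $L_{d+1}=2L_d+3$. Suppose that the conclusion of the theorem fails. We show by induction on $d$ that

$$(+)\quad R(i,i+L_d)\ge d\delta\quad\text{whenever }i+L_d\le L_{d^*}.$$

For $d=d^*$ and $i=0$ this contradicts $R\le1$.

For $d=0$ there is nothing to prove. Assume $(+)$ for $d$. Let $j:=i+L_{d+1}\le L_{d^*}$, $l:=i+1+L_d$ and $R:=R(i,j)$. The intervals $[i+1,l]$ and $[l+2,j]$ both have length $L_d$. So it suffices to show that

$$R(l+2,j)\le R-\delta\quad\text{or}\quad R(i+1,l)\le R-\delta .$$

Choose $c\in K$ with $M_c\le R+\delta$ on $[s_i,s_j]$, and put

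$$m:=n_{l+1},\qquad\nu:=\Lambda(m),\qquad\mu:=\nu/\delta,\qquad\bar c:=J_\mu c .$$

*Case I:* $\|c-\bar c\|\ge\theta^2$. For $n\ge n_{l+2}=G(m)$, Lemma 6 gives $\|J_\mu y_n-y_n\|\le\delta$. Hence, by (1),

$$\|y_n-\bar c\|^2\le\|J_\mu y_n-J_\mu c\|^2+2\delta\le\|y_n-c\|^2+2\delta .$$

By Lemma 2, the midpoint $w:=\frac12(c+\bar c)$ satisfies $f_w\le f_c+\delta-\psi(\theta^2)=f_c-2\delta$ on $[s_{l+2},\infty)$. Therefore $R(l+2,j)\le R-\delta$.

*Case II:* $\|c-\bar c\|<\theta^2$. By Lemma 4.2, $\|J_\nu\bar c-\bar c\|\le\delta\le\psi(\theta^2)$. So, by Lemma 7, the point $z:=J_\nu((1-\theta)\bar c)$ satisfies $\|z-(1-\theta)\bar c\|<\theta^2$. Consequently

$$\|z-(1-\theta)c\|\le2\theta^2\quad\text{and}\quad\|z-c\|\le\theta .$$

Using Lemma 4.2 again, $\sum_{n\le m}\|J_{\lambda_n}z-z\|\le\sum_{n\le m}\lambda_n\theta^2/\nu\le\theta^2$. Thus $z$ is an almost zero up to $m$.

*Case II.1:* $R>r^2+2h$. Let $s\in[s_{i+1},s_l]$. Then $s-\theta\in[s_i,s_j]$ and $s+2h<s_{l+1}=\sigma_m$. Lemma 9 gives

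$$M_{c^+}(s)\le(1-\theta)(R+\delta)+\theta(R-h)\le R+\delta-\theta h\le R-\delta ,$$

because $2\delta\le\theta^2\le\theta h$. Therefore $R(i+1,l)\le R-\delta$.

*Case II.2:* $R\le r^2+2h$. Let $N:=n_{i+1}\le\Theta(\varepsilon,t,g)$ and $n\in[N,N+g(N)]$. Then $n\le n_{i+2}\le m$ and $\sigma_n-2h\in[s_i,s_j]$. By Lemma 10 and (1),

$$\|x_n-z\|^2\le M_c(\sigma_n-2h)+2\theta+3h\le r^2+5h+\delta+2\theta\le r^2+\varepsilon^2 .$$

So $N$ and $z$ satisfy the conclusion of the theorem, and this case is excluded by our assumption. This proves $(+)$. $\square$

**Corollary 13.** *In the situation of Theorem 11, suppose that $\kappa(u-p)=0$, and let $\tau$ be a modulus of differentiability in the direction $(u-p)/b$. Then*

$$\Phi(\varepsilon,g):=\Theta\left(\frac\varepsilon4,\ \tau\!\left(\frac\varepsilon{4b}\right),\ g\right)\qquad(0<\varepsilon\le b)$$

*is a rate of metastability for $(x_n)$ (for $\varepsilon>b$ take $\Phi:=0$). This applies in particular under the hypotheses of Theorem 5.*

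**Proof:** For $t:=\tau(\varepsilon/4b)$ we have $\kappa_{t/b}(u-p)=b\,\kappa_t((u-p)/b)\le\varepsilon/4$. So the points $x_N,\dots,x_{N+g(N)}$ given by Theorem 11 lie in a ball of radius $\varepsilon/2$. $\square$

**Corollary 14.** *In the situation of Theorem 11, put $\kappa^*:=\inf\{\kappa(u-p):p\in\operatorname{zer}A\}$.*

1. *There is a $q\in\operatorname{zer}A$ with $\limsup_{n\to\infty}\|x_n-q\|\le\kappa^*$.*
2. *There is a $q'\in\operatorname{zer}A$ with $\limsup_{\mu\to\infty}\|J_\mu u-q'\|\le\kappa^*$.*
3. *If $\kappa^*=0$, then $(x_n)$ and $(J_\mu u)$ converge strongly to the same zero of $A$.*

**Proof:** 1) Let $\rho>\kappa^*$. Choose a zero $p$, a corresponding $b$, and $t,\varepsilon$ with $\kappa_{t/b}(u-p)+\varepsilon\le\rho$. There is an $N$ such that all the sets

$$\{z\in C:\|x_n-z\|\le\rho\text{ for }n\in[N,N+k]\}\qquad(k\in\mathbb N)$$

are nonempty. Indeed, otherwise a choice of a bad $k=g(N)$ for each $N$ would contradict Theorem 11. These sets are bounded, closed, convex and decreasing, so by reflexivity they have a common point. Hence $F(z):=\limsup_n\|x_n-z\|$ satisfies $\inf_CF\le\kappa^*$.

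As $X$ is uniformly convex, $F$ has a unique minimizer $q$ on $C$ ([6]). We have $\|x_{n+1}-y_n\|\to0$, and $\|J_1y_n-y_n\|\to0$ by Lemma 6. So $F(J_1q)\le F(q)$, and therefore $J_1q=q$.

2), 3) We build a new sequence of the form $(*)$ in stages $m=1,2,\dots$. In stage $m$ we first use the weight $1/m$ and the step size $1$. By Lemma 4.1, this iterates a strict contraction with fixed point $\frac1mu+(1-\frac1m)J_mu$. We do so for at least $m$ steps, and until we are within $1/m$ of this point. Then we use $(\alpha_n,\lambda_n)$ for $n=m,m+1,\dots$ until we are within $1/m$ of the corresponding term of $(x_n)$. This happens because each such step multiplies the distance by at most $1-\alpha_n$.

The new parameters are admissible. So 1) provides a zero $q'$ with

$$\limsup_m\|J_mu-q'\|\le\kappa^*\quad\text{and}\quad\liminf_n\|x_n-q'\|\le\kappa^* .$$

By Lemma 4.1, $\|J_\mu u-J_mu\|\le b/m$ for $\mu\in[m,m+1]$. This gives 2), and for $\kappa^*=0$ it gives $q=q'$. $\square$

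**Remark 15.** *Theorem 11 and Corollary 13 also hold for Halpern's iteration $x_{n+1}:=\alpha_nu+(1-\alpha_n)Tx_n$ of a nonexpansive $T:C\to C$ with fixed point $p$, provided that $\chi$ is replaced by a rate of convergence for $\|x_n-Tx_n\|\to0$. Take $A:=I-T$, $y_n:=Tx_n$, $\lambda:=1$ and $\Lambda(n):=n+1$, and write $T$ for $J_{\lambda_n}$ in (2) and in the definition of an almost zero. Lemma 6 then follows from $\|J_\mu y_n-y_n\|\le\mu\|x_n-Tx_n\|$, and in Case II one has $\|Tz-z\|\le\theta^2/\nu$. Nothing else changes. Together with the rates of asymptotic regularity in [13], this gives a quantitative form of the theorem of Shioji and Takahashi [21] in uniformly convex spaces with a uniformly Gâteaux differentiable norm.*

## 5 Optimality

At a corner of the unit sphere there are several norm-one projections onto the same line. The next proof lets the operator alternate between two approximations of such projections.

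**Theorem 16.** *Let $X$ be any real Banach space, let $u,p\in X$ and $0<\varepsilon<\kappa(u-p)$, and fix admissible parameters. Then there is a $g:\mathbb N\to\mathbb N$ with the following property. For every $L\in\mathbb N$ there is a nonexpansive $T:X\to X$ with $Tp=p$ such that the sequence $(*)$ for $A:=I-T$ and $x_0:=u$ satisfies*

$$\forall N\le L\ \exists i,j\in[N,N+g(N)]\ \ (\|x_i-x_j\|>\varepsilon).$$

*If $X$ is finite-dimensional, one $T$ works for all $L$, so that $(x_n)$ diverges.*

**Proof:** We may assume $p=0$. Choose $t_m\to0^+$ and unit vectors $e_m$ with

$$\|e_m+t_mu\|+\|e_m-t_mu\|-2\ge t_m\big(\kappa(u)-1/m\big).$$

Choose norm-one functionals $\varphi_m^\pm$ with $\varphi_m^\pm(e_m\pm t_mu)=\|e_m\pm t_mu\|$. Then $\varphi^\pm_m(e_m)\to1$ and $(\varphi_m^+-\varphi_m^-)(u)\ge\kappa(u)-1/m$. After passing to a subsequence, $\varphi_m^\pm(u)\to\beta^\pm$, where $d:=\beta^+-\beta^-\ge\kappa(u)$.

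Let $H:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz with $H(0)=0$; it is chosen below. Put

$$F_m(x):=\varphi_m^-(x)+H\big(\varphi_m^+(x)-\varphi_m^-(x)\big),\qquad T_mx:=F_m(x)e_m .$$

Each difference $F_m(x)-F_m(y)$ is a convex combination of the numbers $\varphi_m^\pm(x-y)$. So $T_m$ is nonexpansive, and $T_m0=0$.

The iterates for $I-T_m$ have the form $x_n=\xi_nu+a_n^{(m)}e_m$. Here $\xi_0=1$, $a_0^{(m)}=0$,

$$\xi_n':=\frac{\xi_n}{1+\lambda_n},\qquad\xi_{n+1}=\alpha_n+(1-\alpha_n)\xi_n',$$

and $a_{n+1}^{(m)}$ is $1-\alpha_n$ times the fixed point of the $\frac{\lambda_n}{1+\lambda_n}$-contraction

$$a\mapsto\frac{a_n^{(m)}+\lambda_nF_m(\xi_n'u+ae_m)}{1+\lambda_n}.$$

The numbers $\xi_n\in(0,1]$ do not depend on $m$ or $H$, and they tend to $0$. As $m\to\infty$, we have $F_m(\xi u+ae_m)\to a+\xi\beta^-+H(d\xi)$. By induction on $n$, it follows that $a_n^{(m)}\to a_n$, where

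$$a_{n+1}=(1-\alpha_n)\big(a_n+(\xi_n-\xi_n')\beta_n\big),\qquad\beta_n:=\beta^-+\frac{H(d\xi_n')}{\xi_n'}\in[\beta^-,\beta^+].$$

For $\beta\in\mathbb R$, the numbers $c_n(\beta):=a_n-\beta(1-\xi_n)$ satisfy $c_0(\beta)=0$ and

$$(5)\quad c_{n+1}(\beta)=(1-\alpha_n)\big(c_n(\beta)+(\xi_n-\xi_n')(\beta_n-\beta)\big).$$

Hence $c_n(\beta^+)\le0\le c_n(\beta^-)$, and so $|c_n(\beta)|\le d$ for $\beta\in[\beta^-,\beta^+]$.

We now choose $H$. Let $\rho_1:=1$. Given $\rho_k>0$, choose $N_k'>N_k\ge k$ such that $d\xi_n'\le\rho_k$ for $n\ge N_k$ and $\prod_{N_k\le n<N_k'}(1-\alpha_n)\le1/k$. Put

$$\rho_{k+1}:=\frac1{2k}\min\{d\xi_n':N_k\le n<N_k'\}.$$

Let $H(\rho)$ be the Lebesgue measure of $(-\infty,\rho]\cap\bigcup_{k\text{ even}}[\rho_{k+1},\rho_k]$.

For even $k$ and $N_k\le n<N_k'$ we have $\beta_n\ge\beta^+-d/k$. So (5) gives $c_{N_k'}(\beta^+-d/k)\ge-d/k$. For odd $k$ we get in the same way $c_{N_k'}(\beta^-+d/k)\le d/k$. Thus $\limsup a_n\ge\beta^+$ and $\liminf a_n\le\beta^-$.

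Since $d>\varepsilon$ and $\xi_n\to0$, there is a $g$ such that each interval $[N,N+g(N)]$ contains $i,j$ with

$$|a_i-a_j|-|\xi_i-\xi_j|\,\|u\|>\varepsilon .$$

Given $L$, the finitely many inequalities for $N\le L$ persist for $a^{(m)}$ if $m$ is large. Then $T:=T_m$ is as required.

In finite dimensions we may assume that $e_m$ and $\varphi_m^\pm$ converge. The map $T$ built from their limits has the coefficients $a_n$ themselves. $\square$

Corollary 13 and Theorem 16 together give the following characterization.

**Corollary 17.** *Let $X$ be uniformly convex, let $u,p\in X$, and fix admissible parameters. The sequences $(*)$ with $x_0=u$, for all $m$-accretive operators with the zero $p$, have a common rate of metastability if and only if $\kappa(u-p)=0$. In particular, such a rate exists for each pair $u,p$ if and only if the norm of $X$ is uniformly Gâteaux differentiable.*

Finally, we show that the bound in Corollary 14.1 cannot be replaced by $\vartheta\kappa^*$ with a constant $\vartheta<1$.

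**Theorem 18.** *Let $\varepsilon>0$ and fix admissible parameters. There are a uniformly convex space $X$ isomorphic to $\ell^2$, a point $u\in X$ with $\kappa(u)\le1+\varepsilon$, and an $m$-accretive $A$ with $0\in\operatorname{zer}A$, such that the sequence $(*)$ with $x_0=u$ satisfies $\limsup_n\|x_n-q\|\ge1$ for every $q\in X$.*

**Proof:** *The space.* Let $M\ge4$, $X:=\mathbb R\times\ell^2$ and $u:=(1,0)$. We write $x=(\xi,w)$ with $w=(w_1,w_2,\dots)$, set $w_0:=0$, and denote the norm of $\ell^2$ by $|\cdot|$. For $i\ge0$ define

$$Q_i(x):=M\xi^2+|w|^2+2\xi w_i-\tfrac12\sum_{j<i}w_j^2,\qquad\|x\|^2:=\sup_{i\ge0}Q_i(x).$$

The supremum is attained, because $\lim_iQ_i(x)\le Q_0(x)$. The quadratic forms satisfy $\frac12Q_0\le Q_i\le2Q_0$. So the parallelogram law for each $Q_i$ gives

$$\|\tfrac12(x+y)\|^2\le\tfrac12\|x\|^2+\tfrac12\|y\|^2-\tfrac1{16}\|x-y\|^2 ,$$

and $X$ is uniformly convex.

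Let $\|x\|=1$, so that $|w|\le1$ and $|\xi|\le M^{-1/2}$. Let the supremum be attained at $i$ for $x+tu$ and at $j$ for $x-tu$. Then

$$\|x+tu\|+\|x-tu\|-2\le\tfrac12\big(Q_i(x+tu)+Q_j(x-tu)-2\big)\le t|w_i-w_j|+Mt^2 .$$

If $j<i$, then $Q_i(x+tu)\ge Q_0(x+tu)$ forces $w_j^2\le4(M^{-1/2}+t)$. The case $i<j$ is symmetric. Hence $\kappa(u)\le1+2M^{-1/4}$, which is at most $1+\varepsilon$ for large $M$.

*The operator.* For $i\ge1$ let $e_i$ be the $i$-th unit vector of $\ell^2$, and let $\pi_i$ annihilate the coordinates before the $i$-th. Consider the linear maps

$$E_ix:=(\xi,\pi_iw),\qquad P_ix:=(0,\pi_iw+\xi e_i).$$

Both have norm at most $1$. Indeed, $Q_j(E_ix)\le Q_0(x)$ for $j<i$, $Q_j(E_ix)\le Q_j(x)$ for $j\ge i$, and $\|P_ix\|^2=|\pi_iw+\xi e_i|^2\le Q_i(x)$. With $\rho_i:=2^{-i}$ define

$$T_ix:=\big(\min\{\xi,\rho_i\},\ \pi_iw+\max\{\xi-\rho_i,0\}\,e_i\big).$$

This map is continuous, and it is affine on the half-spaces $\xi\le\rho_i$ and $\xi\ge\rho_i$ with linear parts $E_i$ and $P_i$. So $T_i$ is nonexpansive, and $T_i0=0$. For $\omega_i>0$ with $\sum\omega_i\le1$, the operators

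$$A_m:=\sum_{i\le m}\omega_i(I-T_i),\qquad A:=\sum_{i\ge1}\omega_i(I-T_i)$$

are of the form $I-T$ with $T$ nonexpansive and $T0=0$.

Consider $(*)$ for $A_m$. Let $\xi_n,\xi_n'$ be the $\xi$-coordinates and $a_n,a_n'$ the $w_m$-coordinates of $x_n,y_n$. Then $\xi_n\ge\xi_n'\ge\rho_m$ for all $n$, and

$$\xi_n-\xi_n'=\lambda_n\sum_{i\le m}\omega_i\max\{\xi_n'-\rho_i,0\},\qquad a_n'-a_n=\lambda_n\omega_m(\xi_n'-\rho_m).$$

The first equation gives $\xi_n'-\rho_m\le(\xi_n-\rho_m)/(1+\lambda\omega_m)$, so $\xi_n,\xi_n'\to\rho_m$. For large $n$ only the term $i=m$ remains, and then $\xi_n'+a_n'=\xi_n+a_n$. Therefore $\xi_n+a_n\to1$, i.e. $a_n\to1-\rho_m$. Choose $N_m\ge m$ with $a_{N_m}>1-2\rho_m$. This choice depends only on $\omega_1,\dots,\omega_m$.

At a point $x$ with $\|x\|\le\|u\|$, the resolvents of order $\mu$ of $A$ and $A_m$ differ by at most $2\mu\|u\|\sum_{i>m}\omega_i$. Choose the $\omega_i$ recursively so small that

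$$2\|u\|\sum_{n<N_m}\lambda_n\sum_{i>m}\omega_i\le\rho_m\quad\text{for all }m .$$

Then the $w_m$-coordinate of the iterate $x_{N_m}$ for $A$ exceeds $1-3\rho_m$. For any $q\in X$, the $w_m$-coordinate of $q$ tends to $0$ as $m\to\infty$. Since $\|(\xi,w)\|\ge|w|$, we conclude that $\liminf_m\|x_{N_m}-q\|\ge1$. $\square$

## References

[1] Aoyama, K., Toyoda, M., Approximation of zeros of accretive operators in a Banach space. Israel J. Math. **220**, pp. 803-816 (2017).

[2] Avigad, J., Gerhardy, P., Towsner, H., Local stability of ergodic averages. Trans. Amer. Math. Soc. **362**, pp. 261-288 (2010).

[3] Bruck, R.E., A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. Israel J. Math. **32**, pp. 107-116 (1979).

[4] Bruck, R.E., Reich, S., Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houston J. Math. **3**, pp. 459-470 (1977).

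[5] Day, M.M., Some more uniformly convex spaces. Bull. Amer. Math. Soc. **47**, pp. 504-507 (1941).

[6] Edelstein, M., The construction of an asymptotic center with a fixed-point property. Bull. Amer. Math. Soc. **78**, pp. 206-208 (1972).

[7] Güler, O., On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, pp. 403-419 (1991).

[8] Halpern, B., Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. **73**, pp. 957-961 (1967).

[9] Kamimura, S., Takahashi, W., Approximating solutions of maximal monotone operators in Hilbert spaces. J. Approx. Theory **106**, pp. 226-240 (2000).

[10] Kohlenbach, U., Quantitative analysis of a Halpern-type Proximal Point Algorithm for accretive operators in Banach spaces. J. Nonlinear Convex Anal. **21**, pp. 2125-2138 (2020).

[11] Kohlenbach, U., Sipoş, A., The finitary content of sunny nonexpansive retractions. Commun. Contemp. Math. **23**, 1950093 (2021).

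[12] Kruzhkov, S.N., First order quasilinear equations in several independent variables. Math. USSR Sb. **10**, pp. 217-243 (1970).

[13] Leuştean, L., Rates of asymptotic regularity for Halpern iterations of nonexpansive mappings. J. Universal Comput. Sci. **13**, pp. 1680-1691 (2007).

[14] Leuştean, L., Pinto, P., Quantitative results on a Halpern-type proximal point algorithm. Comput. Optim. Appl. **79**, pp. 101-125 (2021).

[15] Martinet, B., Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Informat. Recherche Opérationnelle **4**, pp. 154-158 (1970).

[16] Morales, C.H., Strong convergence theorems for pseudo-contractive mappings in Banach space. Houston J. Math. **16**, pp. 549-558 (1990).

[17] Neumann, E., Computational problems in metric fixed point theory and their Weihrauch degrees. Log. Methods Comput. Sci. **11**, 44pp. (2015).

[18] Pinto, P., A rate of metastability for the Halpern type proximal point algorithm. Numer. Funct. Anal. Optim. **42**, pp. 320-343 (2021).

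[19] Reich, S., Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, pp. 287-292 (1980).

[20] Rockafellar, R.T., Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, pp. 877-898 (1976).

[21] Shioji, N., Takahashi, W., Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Amer. Math. Soc. **125**, pp. 3641-3645 (1997).

[22] Sipoş, A., Abstract strongly convergent variants of the proximal point algorithm. arXiv:2108.13994.

[23] Sipoş, A., On quantitative metastability for accretive operators. arXiv:2210.11131.

[24] Takahashi, W., Ueda, Y., On Reich's strong convergence theorems for resolvents of accretive operators. J. Math. Anal. Appl. **104**, pp. 546-553 (1984).

[25] Tao, T., Norm convergence of multiple ergodic averages for commuting transformations. Ergodic Theory Dynam. Systems **28**, pp. 657-688 (2008).
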